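# A Short Proof of the Convergence Rate for Low-Rank Estimation of Nonlinear Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main convergence theorem of Yao (2025, Theorem 1). That theorem concerns nuclear-norm-regularized estimation of panel models with interactive fixed effects, serially dependent data and a possibly nonconvex, nonsmooth loss. We subtract a multiple of the nuclear norm from the empirical process before taking its supremum. One expectation bound then covers the whole parameter space, so that peeling, concentration inequalities and a preliminary consistency argument all become unnecessary. The proof rests on two elementary lemmas, both proved here. It gives a finite-sample bound with explicit constants under a subset of the original assumptions.

## 1 Introduction

Economic agents respond in different ways to common shocks, and the researcher often observes neither the shocks nor the responses. Interactive fixed effects represent this heterogeneity by a low-rank matrix. They are studied by Bai (2009) in linear models and by Chen, Fernández-Val and Weidner (2021) in single-index models with a concave log-likelihood.

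Some models, such as the random coefficients logit, have a nonconvex loss. Yao (2025) shows that nuclear-norm regularization (NNR) still estimates them with squared error of order $1/(N\wedge T)$, up to logarithms. This is Theorem 1 of that paper, on which its later results are built. The loss need only be Lipschitz, with a random Lipschitz constant that has four moments.

The original proof has several layers. It first derives a tail bound for the empirical process on a fixed ball, using Berbee's coupling, symmetrization for probabilities and two theorems on the norms of random matrices. It then peels the parameter space into dyadic rings. Separately, it confines the estimator to a nuclear-norm ball and proves consistency in order to localize. A cone argument finally gives the rate.

The present paper makes two contributions. First, it replaces everything before the cone argument by a single bound. For a linear process, duality gives
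$$\sup_\Delta\{\langle M,\Delta\rangle-b\|\Delta\|_*\}=0\qquad\text{whenever }\|M\|\le b,$$
which treats all radii at once. The contraction principle compares a Lipschitz process with a linear one, and it leaves the subtracted term untouched. To handle serial dependence, we split the panel along its diagonals. Each piece is nearly independent, and it is sparse in both rows and columns, so a crude count of walks bounds $\|M\|$ well enough.

Second, the shorter argument proves more. The bound holds in finite samples, simultaneously for all penalty levels above an explicit threshold. It does not use stationarity, bounded covariates, or uniform separation of the population minimum.

Three lines of earlier work are relevant. The first concerns NNR in panels. Moon and Weidner (2018) and Zeleneev and Zhang (2025) treat smooth convex losses. Belloni, Chen, Madrid Padilla and Wang (2023) treat quantile regression with $\beta$-mixing data, and their blocking argument is the closest precursor of Yao's.

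The second concerns penalized M-estimation. Our cone argument is the standard one of Negahban, Ravikumar, Wainwright and Yu (2012), which Yao also uses. Nonconvex losses with an $\ell_1$ penalty are studied by Städler, Bühlmann and van de Geer (2010) and Beyhum and Portier (2024). Van de Geer (2013) explains how convexity makes peeling unnecessary; here it is avoided without convexity.

The third supplies our tools. Lemma A.1 combines symmetrization with the contraction argument of Meir and Zhang (2003), in the vector form of Maurer (2016, Lemma 7). Localizing by a negative term inside the supremum is the idea behind the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015), whose offset is quadratic. Lemma A.2 uses the trace method (Füredi and Komlós, 1981) with the pairing count familiar from the noncommutative Khintchine inequality (Buchholz, 2001). The comparison of mixing and independent data is as in Yu (1994). Our contribution is the way these tools are combined.

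Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

**Notation.** Write $[m]=\{1,\dots,m\}$ and $n=N+T$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)\le\|A\|\|B\|_*$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $N$ or $T$.

## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$ for $i\in[N]$ and $t\in[T]$. The parameter is
$$a=(\theta,\Pi)\in\Gamma:=\Theta\times\Phi^{N\times T},\qquad\Theta\subset\mathbb R^p,\quad\Phi\subset\mathbb R,$$
where $\Pi=(\pi_{it})$ collects the fixed effects. The true value is $a_0=(\theta_0,\Pi_0)\in\Gamma$, and $\Pi_0$ has rank $r\ge1$. All probabilities are conditional on the fixed effects.

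Let $\ell$ be a known loss with $\ell(W_{it};\theta,\pi)$ integrable. The sample criterion and the excess risk are
$$\mathcal L_{NT}(a)=\frac1{NT}\sum_{i,t}\ell(W_{it};\theta,\pi_{it}),\qquad\mathcal E(a)=\mathbb E[\mathcal L_{NT}(a)-\mathcal L_{NT}(a_0)].$$
The loss need not be convex or differentiable, and it need not have a single-index form. Given $a$, we always write $\delta=\theta-\theta_0$ and $\Delta=\Pi-\Pi_0$.

## 3 Estimation

For a penalty level $\nu>0$, the NNR estimator is any
$$\hat a=(\hat\theta,\hat\Pi)\in\operatorname*{arg\,min}_{a\in\Gamma}\ \{\mathcal L_{NT}(a)+\nu\|\Pi\|_*\}.\tag{3.1}$$
A minimizer exists under the assumptions below, by continuity and compactness.

Yao (2025) goes on to refine $\hat\theta$ by an iterative second step. The distribution theory for that step (Theorems 2–4 there) needs further assumptions and takes the rate of (3.1) as an input. It is not reproved here.

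## 4 Theoretical Results

The dimension $p$, the sets $\Theta$ and $\Phi$, and the constants in the assumptions do not depend on $N$ or $T$.

Let $\beta_i(k)$ be the $\beta$-mixing coefficient of unit $i$. It is the supremum over $t$ of the total variation distance between the joint law of $(W_{is})_{s\le t}$ and $(W_{is})_{s\ge t+k}$ and the product of their two laws. We normalize total variation as the largest difference between the probabilities of an event.

**Assumption 1 (Sampling).** The sequences $(W_{it})_{t\in[T]}$ are independent across $i$. There are $C_\beta,\mu>0$ with $\beta_i(k)\le C_\beta e^{-\mu k}$ for all $i$ and all $k\ge1$.

**Assumption 2 (Lipschitz continuity).** On $\Theta\times\Phi$,
$$|\ell(w;\theta,\pi)-\ell(w;\bar\theta,\bar\pi)|\le L(w)\big(\|\theta-\bar\theta\|+|\pi-\bar\pi|\big),$$
where $\mathbb E[L(W_{it})^4]\le C_L^4$ for all $i,t$ and some $C_L\ge1$.

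**Assumption 3 (Population minimum).** The sets $\Theta$ and $\Phi$ are compact, and $\mathcal E\ge0$ on $\Gamma$.

Each of these follows from the assumption with the same number in Yao (2025). In particular, Assumption 3(ii) there gives $\mathcal E(a)>0$ for every $a\ne a_0$.

### 4.1 A Uniform Bound

Define the empirical process and the size of a deviation by
$$G(a)=NT\big[\mathcal E(a)-\mathcal L_{NT}(a)+\mathcal L_{NT}(a_0)\big],\qquad\varrho(a)=\sqrt{NT}\,\|\delta\|+\|\Delta\|_*.$$
Let $R$ be the $\ell_1$-diameter of $\Theta\times\Phi$, and set
$$q=\big\lceil3(1\vee\mu^{-1})\log n\big\rceil,\qquad\xi_n=6(p+1)^2C_L\,q\sqrt n.$$
Throughout, $n$ is large enough that $q\le n$.

**Proposition 1.** *Under Assumptions 1–3, the event*
$$\Omega=\big\{G(a)\le\xi_n\,\varrho(a)+\xi_n^2\ \text{ for all }a\in\Gamma\big\}$$
*has probability at least $1-Rq/\sqrt n-C_\beta/n$.*

Because the bound holds on all of $\Gamma$, it applies to $\hat a$ before anything is known about where $\hat a$ lies.

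### 4.2 Rate of Convergence

Let $P_U$ and $P_V$ be the orthogonal projections onto the column and row spaces of $\Pi_0$. Put
$$\mathcal M(\Delta)=(I-P_U)\Delta(I-P_V),\qquad\mathcal P(\Delta)=\Delta-\mathcal M(\Delta),$$
and define the cone
$$\mathcal A=\big\{(\delta,\Delta):\|\Delta\|_*\le4\|\mathcal P(\Delta)\|_*+\sqrt{NT}\,\|\delta\|\big\}.$$

**Assumption 4 (Restricted strong convexity).** There is $c_{RSC}>0$ such that every $a\in\Gamma$ with $(\delta,\Delta)\in\mathcal A$ satisfies
$$\mathcal E(a)\ge c_{RSC}\Big(\|\delta\|^2+\frac1{NT}\|\Delta\|_F^2\Big).$$

This is Yao's Assumption 4, with the same cone.

**Theorem 1 (Convergence rate).** *Let Assumptions 1–4 hold.*

*(i) On the event $\Omega$, for every $\nu\ge4\xi_n/(NT)$, every solution of (3.1) satisfies*
$$\|\hat\theta-\theta_0\|^2+\frac1{NT}\|\hat\Pi-\Pi_0\|_F^2\le\Big(\frac1{16}\vee\frac{1+32r}{4c_{RSC}^2}\Big)NT\nu^2.$$

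*(ii) Suppose $N,T\to\infty$ with $N/T\to\kappa^2\in(0,\infty)$. Let $c_T=\lceil2\mu^{-1}\log(NT)\rceil$ and $d_T=\lfloor T/(2c_T)\rfloor$. Take any constant $c_\nu>0$, any sequence $\psi_{NT}\to\infty$, and*
$$\nu=\frac{c_\nu\psi_{NT}}{\sqrt{NT}}\sqrt{\frac{c_T}{N\wedge d_T}}.$$
*Then, with probability approaching one,*
$$\|\hat\theta-\theta_0\|^2+\frac1{NT}\|\hat\Pi-\Pi_0\|_F^2\lesssim\frac{\psi_{NT}^2\,r\,c_T}{N\wedge d_T}.$$

Part (ii) contains Theorem 1 of Yao (2025), which takes $c_\nu\ge2$ and requires $\psi_{NT}/\log(c_T+1)\to\infty$. The event in part (i) does not depend on $\nu$, so that part also covers data-dependent penalties above the threshold. When $N\asymp T$, the smallest admissible penalty gives a squared error of order $r\log^2n/n$.

*Remark 1.* One logarithm can be saved by quoting a sharper random matrix inequality in place of Lemma A.2. Proposition 1 and Theorem 1(i) then hold with $\xi_n\asymp\sqrt{n\log n}$ and failure probability $O(\log^2n/\sqrt n)$. Part (ii) then holds without the restriction on $N/T$, provided $d_T\ge1$. Appendix A.3 gives the details. The proof of Theorem 1 does not use this remark.

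## 5 Conclusion

The rate of the NNR estimator with a nonconvex Lipschitz loss follows from a contraction argument, a count of closed walks and the usual cone inequality. The simplification comes from keeping the nuclear norm inside the supremum. Nonconvexity then requires no separate treatment, and consistency is a consequence of the rate.

# Appendix

## A Proofs of the Convergence Rate Results

Write $e=(i,t)$ for a cell of the panel, and define
$$g_e(w,a)=\ell(w;\theta_0,\pi_{0,e})-\ell(w;\theta,\pi_e),\qquad Z_e(w,a)=g_e(w,a)-\mathbb E\,g_e(W_e,a).$$
Then $G(a)=\sum_eZ_e(W_e,a)$. Let $x_e(a)=(\Delta_e,\delta_1,\dots,\delta_p)'$, so that $\|x_e(a)\|_1\le R$.

For each cell, let $W_e^*$ and $W_e^{**}$ have the law of $W_e$, and let $\epsilon_e=(\epsilon_{e0},\dots,\epsilon_{ep})'$ be uniform on $\{-1,1\}^{p+1}$. Take all of these variables to be mutually independent, within and across cells. Put
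$$K_e=(p+1)\big[L(W_e^*)+L(W_e^{**})\big],\qquad\sigma=2(p+1)C_L,$$
so that $\mathbb EK_e^4\le\sigma^4$. Every supremum below is that of a continuous function on a compact set. It is therefore measurable, and it is integrable by Assumption 2.

### A.1 Proof of Results in Section 4.1

The first lemma replaces the loss by a linear function while keeping an arbitrary offset $h$.

**Lemma A.1.** *For every set $J$ of cells and every continuous $h:\Gamma\to\mathbb R$,*
$$\mathbb E\sup_{a\in\Gamma}\Big\{h(a)+\sum_{e\in J}Z_e(W_e^*,a)\Big\}\le\mathbb E\sup_{a\in\Gamma}\Big\{h(a)+\sum_{e\in J}K_e\,\epsilon_e'x_e(a)\Big\}.$$

**Proof.** Replace the summands one at a time. At each replacement, condition on the variables of all other cells and absorb their summands into $h$. It thus suffices to treat one cell, whose index we drop.

Let $D(a)=g(W^*,a)-g(W^{**},a)$. For $a,\bar a\in\Gamma$, put $y=x(a)-x(\bar a)$. Each coordinate of $y$ satisfies $|y_j|=|\mathbb E_\epsilon[\epsilon_j\,\epsilon'y]|\le\mathbb E_\epsilon|\epsilon'y|$. Assumption 2 therefore gives
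$$D(a)-D(\bar a)\le\big[L(W^*)+L(W^{**})\big]\|y\|_1\le K\,\mathbb E_\epsilon|\epsilon'y|.$$
It follows that
$$\begin{aligned}
2\,\mathbb E\sup_a\{h(a)+Z(W^*,a)\}
&\le2\,\mathbb E\sup_a\{h(a)+D(a)\}\\
&=\mathbb E\sup_{a,\bar a}\{h(a)+h(\bar a)+D(a)-D(\bar a)\}\\
&\le\mathbb E\sup_{a,\bar a}\{h(a)+h(\bar a)+K|\epsilon'x(a)-\epsilon'x(\bar a)|\}\\
&=2\,\mathbb E\sup_a\{h(a)+K\epsilon'x(a)\}.
\end{aligned}$$
The first line is Jensen's inequality in $W^{**}$. The second holds because $D$ and $-D$ have the same law. The third uses the preceding display and Jensen's inequality in $\epsilon$. In the last line, the absolute value can be dropped because $a$ and $\bar a$ may be exchanged, and $\epsilon$ and $-\epsilon$ have the same law. ∎

The second lemma controls the resulting linear function.

**Lemma A.2.** *Let $M$ be an $N\times T$ matrix with independent, symmetrically distributed entries bounded by $\tau$ in absolute value. Suppose the variances in each row and in each column sum to at most $v$. Then, for every integer $q\ge1$,*
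$$\mathbb E\|M\|^{2q}\le N\big[q(v+q\tau^2)\big]^q.$$

**Proof.** View the cell $(i,t)$ as an edge joining row $i$ to column $t$. We have $\|M\|^{2q}\le\operatorname{tr}[(MM')^q]$. This trace is a sum, over closed walks of length $2q$ that start at a row, of the product of the entries along the walk. By independence and symmetry, a walk contributes to the expectation only if it uses each edge an even number of times. Its steps can then be matched into $q$ pairs, the two steps of each pair using the same edge. There are $1\cdot3\cdots(2q-1)\le q^q$ matchings of $2q$ steps.

Fix a matching. For a walk compatible with it, let $e_1,\dots,e_q$ be the edges at the earlier steps of the pairs, in order of appearance. The walk contributes
$$\mathbb E\prod_{k=1}^qM_{e_k}^2\le\prod_{k=1}^qw_k,\qquad
w_k=\begin{cases}\tau^2&\text{if }e_k\in\{e_1,\dots,e_{k-1}\},\\ \mathbb EM_{e_k}^2&\text{otherwise.}\end{cases}$$

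Now build the walk step by step from one of its $N$ starting points. At the later step of a pair there is at most one choice. At the earlier step, the weights $w_k$ of the edges at the current vertex sum to at most $v+q\tau^2$. The compatible walks therefore contribute at most $N(v+q\tau^2)^q$ in total. Summing over matchings completes the proof. ∎

**Proof of Proposition 1.** Set $b=3(p+1)\sigma\sqrt n$ and $\tau=\sigma\sqrt n/q$. Note that $\xi_n=qb$, and that $e^{-q}$ and $e^{-\mu q}$ are both at most $n^{-3}$.

**Step 1: Split the panel along diagonals.** For $m\in[q]$, let
$$J_m=\{(i,t):t-i\equiv m\ (\mathrm{mod}\ q)\},\qquad S_m=\sup_{a\in\Gamma}\Big\{\sum_{e\in J_m}Z_e(W_e,a)-b\,\varrho(a)\Big\}.$$
Define $S_m^*$ in the same way from the independent variables $W_e^*$. Taking $a=a_0$ shows that both are nonnegative. Outside $\Omega$ we have $\sum_mS_m>\xi_n^2$, and hence $\sum_m[1\wedge(S_m/\xi_n^2)]\ge1$.

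Within a row, consecutive cells of $J_m$ are $q$ periods apart. Making the last one independent of its predecessors changes their joint law by at most $C_\beta e^{-\mu q}$ in total variation. Repeat this for the remaining cells, and use independence across rows. The laws of $(W_e)_{e\in J_m}$ and $(W_e^*)_{e\in J_m}$ are then within $|J_m|C_\beta n^{-3}$ of each other, and so are the expectations of any $[0,1]$-valued function. Since $\sum_m|J_m|=NT\le n^2$,
$$\mathrm P(\Omega^c)\le\sum_{m=1}^q\mathbb E\big[1\wedge(S_m/\xi_n^2)\big]\le\frac1{\xi_n^2}\sum_{m=1}^q\mathbb ES_m^*+\frac{C_\beta}n.\tag{A.1}$$

**Step 2: Linearize.** Fix $m$. For $j=0,\dots,p$, let $M_j$ be the $N\times T$ matrix with entries $(K_e\wedge\tau)\epsilon_{ej}$ on $J_m$ and zeros elsewhere. Put $H=\sum_{j=0}^p\|M_j\|$. With $\mathbf 1$ denoting a vector of ones,
$$\sum_{e\in J_m}(K_e\wedge\tau)\,\epsilon_e'x_e(a)=\langle M_0,\Delta\rangle+\sum_{j=1}^p\delta_j\,\mathbf 1_N'M_j\mathbf 1_T\le H\varrho(a).$$
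The part removed by truncation satisfies
$$(K_e-\tau)_+\,|\epsilon_e'x_e(a)|\le RK_e^4/\tau^3.$$
Moreover, $\varrho(a)\le\sum_e(\|\delta\|+|\Delta_e|)\le Rn^2$. Lemma A.1 with $h=-b\varrho$ now gives
$$\mathbb ES_m^*\le Rn^2\,\mathbb E(H-b)_++R\,|J_m|\,\sigma^4/\tau^3.\tag{A.2}$$

**Step 3: Bound the spectral norms.** Each row and each column contains at most $\lceil n/q\rceil\le2n/q$ cells of $J_m$. Lemma A.2 therefore applies to each $M_j$ with $v=2\sigma^2n/q$, for which $q(v+q\tau^2)=3\sigma^2n$. By Minkowski's inequality,
$$\mathbb EH^{2q}\le n\big[3(p+1)^2\sigma^2n\big]^q=n\,3^{-q}b^{2q}\le n^{-2}b^{2q}.$$
Since $(H-b)_+\le b(H/b)^{2q}$, we obtain
$$\mathbb E(H-b)_+\le b\,n^{-2}.\tag{A.3}$$
Finally, $NT\sigma^4/\tau^3\le\sigma q^3\sqrt n$. Combining (A.1)–(A.3) yields
$$\mathrm P(\Omega^c)\le\frac{R\,(\xi_n+\sigma q^3\sqrt n)}{\xi_n^2}+\frac{C_\beta}n.\tag{A.4}$$
As $\sigma q^3\sqrt n\le q^2\xi_n$, the first term is at most $2Rq^2/\xi_n\le Rq/\sqrt n$. ∎

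### A.2 Proof of Results in Section 4.2

We record two facts from linear algebra. The row and column spaces of $\mathcal M(\Delta)$ are orthogonal to those of $\Pi_0$, so $\|\Pi_0+\mathcal M(\Delta)\|_*=\|\Pi_0\|_*+\|\mathcal M(\Delta)\|_*$. The triangle inequality then gives
$$\|\Pi_0\|_*-\|\Pi_0+\Delta\|_*\le\|\mathcal P(\Delta)\|_*-\|\mathcal M(\Delta)\|_*\le2\|\mathcal P(\Delta)\|_*-\|\Delta\|_*.\tag{A.5}$$
Next, $\mathcal P(\Delta)=P_U\Delta+(I-P_U)\Delta P_V$ has rank at most $2r$, and $\mathcal P$ is an orthogonal projection for the trace inner product. Hence
$$\|\mathcal P(\Delta)\|_*\le\sqrt{2r}\,\|\Delta\|_F.\tag{A.6}$$

**Proof of Theorem 1.**

**Part (i).** Work on $\Omega$, and put $\xi=NT\nu/4\ge\xi_n$. Let $\delta$, $\Delta$ and $\varrho$ refer to $\hat a$, and set
$$d=\big(NT\|\delta\|^2+\|\Delta\|_F^2\big)^{1/2}\le\varrho.$$
If $\varrho\le\xi$, then $d^2/(NT)\le NT\nu^2/16$, as required.

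Otherwise, $G(\hat a)\le\xi\varrho+\xi^2\le2\xi\varrho$. Compare the objective in (3.1) at $\hat a$ and at $a_0$, and apply (A.5):
$$\begin{aligned}
NT\,\mathcal E(\hat a)&\le G(\hat a)+4\xi\big(\|\Pi_0\|_*-\|\hat\Pi\|_*\big)\\
&\le2\xi\big(\sqrt{NT}\,\|\delta\|+4\|\mathcal P(\Delta)\|_*-\|\Delta\|_*\big).
\end{aligned}$$
The left side is nonnegative, so $(\delta,\Delta)\in\mathcal A$. Assumption 4, (A.6) and the Cauchy–Schwarz inequality give
$$c_{RSC}\,d^2\le2\xi\big(\sqrt{NT}\,\|\delta\|+4\sqrt{2r}\,\|\Delta\|_F\big)\le2\xi\sqrt{1+32r}\;d.$$
Thus $d^2/(NT)\le(1+32r)NT\nu^2/(4c_{RSC}^2)$.

**Part (ii).** Since $N\wedge d_T\le T/(2c_T)$,
$$NT\nu\ge c_\nu\psi_{NT}\,c_T\sqrt{2N}\asymp\psi_{NT}\sqrt n\,\log n.$$
This eventually exceeds $4\xi_n\asymp\sqrt n\log n$, because $\psi_{NT}\to\infty$. Proposition 1 gives $\mathrm P(\Omega)\to1$. The claim follows from part (i), since $NT\nu^2=c_\nu^2\psi_{NT}^2c_T/(N\wedge d_T)$. ∎

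### A.3 Proof of Remark 1

Apply Corollary 3.12 of Bandeira and van Handel (2016) to the symmetric dilation of a matrix $M$ as in Lemma A.2. It gives a universal constant $c_0$ such that
$$\mathrm P\big(\|M\|\ge3\sqrt v+u\big)\le n\exp\{-u^2/(c_0\tau^2)\}\qquad\text{for all }u\ge0.$$
In Step 3 we have $v=2q\tau^2$. Integrating this tail over $u\ge\tau\sqrt{c_0q}$ gives
$$\mathbb E\big(\|M_j\|-(3\sqrt2+\sqrt{c_0})\,\tau\sqrt q\big)_+\le ne^{-q}\tau\sqrt{c_0}\le n^{-2}\tau\sqrt{c_0}.$$
So (A.3) holds with $b=(p+1)(3\sqrt2+\sqrt{c_0})\tau\sqrt q$.

Steps 1 and 2 are valid for any $b>0$ with $\xi_n=qb$. Hence (A.4) holds with $\xi_n\asymp\sqrt{nq}$, and its right side is $O(q^2/\sqrt n)$. The proof of Theorem 1(i) does not use the value of $\xi_n$. Finally, whenever $d_T\ge1$, the penalty in part (ii) satisfies
$$NT\nu\ge c_\nu\psi_{NT}\sqrt{(N\vee T)\,c_T}\gtrsim\psi_{NT}\sqrt{n\log n},$$
which eventually exceeds $4\xi_n$ whatever the ratio $N/T$. ∎
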